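# Sharp Bounds on Constraint-Conditioned Critic Decomposition for Versatile Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Versatile safe reinforcement learning (RL) represents the optimal critics for all cost thresholds $\epsilon$ by one product $\psi(s,a)^\top z(\epsilon)$ of dimension $M$. This decomposition is usually assumed. We ask how accurately it holds in an arbitrary constrained MDP with $n$ states. With one constraint, the worst-case uniform error has exact order $\frac{\gamma}{1-\gamma}\ln(n/M)/\sqrt M$ whenever $n^{\Omega(1)}\le M\le n/2$. For $n^{2/3}\ll M\ll n$, the leading constant is exactly $1/\pi$ with complex features, and lies between $1/\pi$ and $\sqrt2/\pi$ with real ones. The upper bound places Fourier features along Reed–Solomon codewords and removes the factor $\sqrt{\ln(n/M)}$ lost by random projection. It also determines the entrywise approximate rank of the triangular all-ones matrix at polynomially small error. With a second constraint, even one whose threshold stays fixed, $o(n)$ features can be almost no better than ignoring the thresholds.

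## 1 Introduction

A versatile safe agent receives its cost threshold at deployment and must act well without retraining. Yao et al. [1] build such agents on the assumption that the optimal reward and cost critics factor as

$$Q_f^*(s,a\mid\epsilon)=\psi_f(s,a)^\top z_f(\epsilon),\qquad f\in\{r,c\},\tag{1}$$

with features of dimension $M$. Their estimation and safety bounds grow with $M$, but they do not say how large $M$ must be. Exact equality can require one feature per state. We therefore ask for the smallest uniform error with which (1) can hold for a given $M$. A uniform bound is the relevant one for safety, since it covers every state, action and threshold.

There are two difficulties.

**(1) Lack of smoothness.** Optimal critics can change abruptly with $\epsilon$, at a different threshold in each state.

**(2) Loss in dimension reduction.** Random projection controls all entries at once only at the price of an extra logarithmic factor. A sharp answer needs a different construction.

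Our contributions are as follows.

**1. We reduce critic decomposition to the approximation of monotone functions.** As a consequence, with one constraint, (1) holds to any fixed relative accuracy with polylogarithmically many features, whatever the dynamics.

**2. We determine the optimal error for polynomially many features.** We improve the exponent of the logarithm from $3/2$ to the optimal value $1$, and we find the exact constant for complex features. Both results also apply to the triangular all-ones matrix.

**3. We show that a second constraint destroys the decomposition.** The required dimension becomes linear in the number of states.

## 2 Related Work

**Versatile safe RL.** Threshold-conditioned agents are studied in [1–3]. The form (1) descends from universal value functions [4] and successor features [5]. We know of no earlier bound on the dimension that it requires. Our reduction starts from the classical monotonicity of cost in the Lagrange multiplier [6, 7]. It also uses the fact that changing a policy at one state moves its value along a line [8].

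**Approximate rank and widths.** Let $T_n(x,y)=\mathbf 1[x\le y]$ for $1\le x,y\le n$. At constant entrywise error, the approximate rank of $T_n$ lies between the orders $\log^2n$ and $\log^3n$; see [9, 10]. For rank $M$, the best previous error bound we know is $O(\ln^{3/2}(n/M)/\sqrt M)$. It combines a Hilbert space factorization of $T_n$ [11] with dimension reduction [12].

The closest sharp result is due to Malykhin [13]. He showed that the $M$-th Kolmogorov width of the Sobolev class $W_1^1$ in $L_q$ has order $\ln M/\sqrt M$ for $2<q<\infty$. His constants depend on $q$, so this gives no upper bound of that order in the uniform norm. Our lower bound is a discrete relative of his, proved with the usual Hilbert matrix witness. Our main new ingredient is the matching upper bound. For a different factorization cost of $T_n$, the exponent $3/2$ is in fact optimal [14, 15].

**Algebraic constructions.** Graphs of polynomials over finite fields are a known source of nearly orthogonal vectors [16, 17]. Steiner frames place Hadamard or Fourier matrices along the incidences of a design [18]. We borrow both ideas. What we place along each graph is a factorization of a triangular block into uniformly small rank-one terms.

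## 3 Problem Formulation

### 3.1 Constrained MDPs with a Variable Threshold

A constrained MDP (CMDP) has finite state and action sets, transitions $\mathcal P$, an initial distribution $\mu_0$, a discount $\gamma\in(0,1)$, and signals $r(s,a),c(s,a)\in[0,1]$. The available actions may depend on the state. We write $V_f^\pi$ and $Q_f^\pi$ for the discounted values of $f\in\{r,c\}$, and put

$$H=\frac1{1-\gamma},\qquad \Gamma=\frac{\gamma}{1-\gamma}.$$

An *optimal versatile policy* $\pi^*$ assigns to each feasible threshold $\epsilon$ a stationary solution of

$$\max_\pi V_r^\pi(\mu_0)\quad\text{s.t.}\quad V_c^\pi(\mu_0)\le\epsilon .$$

Its values are denoted by $V_f^*(s\mid\epsilon)$ and $Q_f^*(s,a\mid\epsilon)$.

### 3.2 Decomposition Error of a Versatile Critic

For a kernel $F(x,y)$ and a field $\mathbb K\in\{\mathbb R,\mathbb C\}$, define

$$e_M^{\mathbb K}(F)=\inf_{\psi,z}\ \sup_{x,y}\big|F(x,y)-\psi(x)^\top z(y)\big|,$$

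where $\psi$ and $z$ are arbitrary maps into $\mathbb K^M$. We view $Q_f^*$ as a kernel with rows $(s,a)$ and columns $\epsilon$. The quantity we study is

$$\Delta_M^{\mathbb K}(n)=\sup_{\text{CMDPs with at most }n\text{ states}}\ \inf_{\pi^*}\ \max_{f\in\{r,c\}}e_M^{\mathbb K}(Q_f^*).$$

The infimum only breaks ties between optimal policies. In our lower bound instances the optimal policy is unique.

The critic $f(s,a)+\Gamma/2$ ignores the threshold and has error at most $\Gamma/2$. This is the baseline to beat. Throughout, $c_0$ and $C$ denote positive absolute constants that may change from line to line.

## 4 Method

The method has two steps. We first express all critics as monotone functions of one scalar. We then construct features for such functions. All proofs are in the Appendix.

### 4.1 Monotone versatile critics

**Lemma 1 (Monotone selection).** *Every CMDP with one constraint has an optimal versatile policy for which $V_r^*(s\mid\epsilon)$ and $V_c^*(s\mid\epsilon)$ are nondecreasing in $\epsilon$ at every state $s$.*

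Let $G_n$ be the kernel $G_n(g,t)=g(t)$, where $t\in[0,1]$ and $g$ ranges over the nondecreasing $n$-Lipschitz maps $[0,1]\to[0,1]$.

**Proposition 1 (Reduction).** *For $M\ge2$ and either field,*

$$e_M^{\mathbb K}(T_n)\ \le\ \Delta_M^{\mathbb K}(n)/\Gamma\ \le\ e_{M-1}^{\mathbb K}(G_n).\tag{2}$$

The proof shows that the encoder $z_f$ needs to depend on the task only through one monotone scalar function of $\epsilon$.

### 4.2 Coded Fourier features

Let $L_B(x,y)=\mathbf 1[x<y]$ for $0\le x,y<B$, and put $\nu(B)=3+\pi^{-1}\ln B$. The matrix $I_N\otimes L_B$ has $N$ triangular blocks on its diagonal and zeros elsewhere.

**Lemma 2 (Coded blocks).** *Let $B\ge2$, let $q>2B$ be prime, and let $N\le q^{d+1}$ for an integer $d\ge1$. Then*

$$e^{\mathbb C}_{q^2}(I_N\otimes L_B)\le\frac{d\,\nu(B)}{q-2B}.$$

The construction splits the Fourier expansion of $L_B$ into $q$ small terms. Block $i$ stores its $t$-th term in coordinate $(t,P_i(t))\in\mathbb F_q^2$, where $P_i$ is a polynomial of degree at most $d$. Two different blocks then interfere through at most $d$ terms. This holds for every entry, so no union bound is needed.

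**Lemma 3 (From blocks to monotone functions).** *For positive integers $N,D,m,m'$ with $ND\ge n$,*

$$e^{\mathbb C}_{N+1+m+m'}(G_n)\le e^{\mathbb C}_{m'}(I_N\otimes L_D)+C\sqrt{\frac{\ln(2+ND/m)}{m}}.$$

### 4.3 Theoretical analysis

Write $\ell=\ln(n/M)$ and $k=\ln n/\ln M$.

**Theorem 1 (Optimal decomposition error).** *For $2\le M\le n/2$ and either field,*

$$c_0\min\Big\{1,\frac{\ell}{\sqrt M}\Big\}\ \le\ \frac{\Delta_M^{\mathbb K}(n)}{\Gamma}\ \le\ C\min\big\{k^{3/2},\sqrt\ell\big\}\frac{\ell}{\sqrt M}.$$

*In particular, for fixed $\theta>0$ and $n^\theta\le M\le n/2$,*

$$\Delta_M^{\mathbb K}(n)=\Theta_\theta\!\left(\frac{\gamma}{1-\gamma}\cdot\frac{\ln(n/M)}{\sqrt M}\right).$$

**Theorem 2 (Leading constant).** *If $M/n\to0$ and $M/n^{2/3}\to\infty$, then*

$$\frac{\sqrt M}{\ell}\cdot\frac{\Delta_M^{\mathbb C}(n)}{\Gamma}\to\frac1\pi,\qquad
\frac1\pi-o(1)\le\frac{\sqrt M}{\ell}\cdot\frac{\Delta_M^{\mathbb R}(n)}{\Gamma}\le\frac{\sqrt2}{\pi}+o(1).$$

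Both theorems hold for each of the three quantities in (2).

**Remark 1 (Feature complexity).** Error $\Gamma\delta$ is always attainable with $O(\delta^{-2}\ln^3n)$ features, for any number of actions. If $\delta=n^{-b}$ with fixed $0<b<1/2$, the necessary and sufficient number is $\Theta_b(\delta^{-2}\ln^2n)$. This is also the order of the $\delta$-approximate rank of $T_n$.

Inference-based methods such as [1] involve a temperature, and a temperature can take the place of the state count. Fix a reference policy $\pi_{\rm ref}$ with full support. For $\lambda\in[0,1]$, let $\pi_\lambda$ maximize, from every state,

$$\mathbb E\sum_{t\ge0}\gamma^t\Big(r_t-\lambda c_t-\alpha D_{\rm KL}\big(\pi(\cdot|s_t)\,\|\,\pi_{\rm ref}(\cdot|s_t)\big)\Big).$$

This policy solves the regularized CMDP with threshold $V_c^{\pi_\lambda}(\mu_0)$.

**Proposition 2 (Regularized critics).** *Fix $\gamma$ and $\theta\in(0,1/2)$. Let $\alpha$ be sufficiently small and let $\alpha^{-\theta}\le M\le\alpha^{\theta-1}$. Over all finite CMDPs and reference policies, the supremum of $e_M^{\mathbb R}$ for the kernel $Q_c^{\pi_\lambda}(s,a)$, with columns $\lambda\in[0,1]$, is*

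$$\Theta_\theta\big(\Gamma\ln(1/\alpha)/\sqrt M\big).$$

## 5 Worst-Case Tasks

We use explicit tasks to answer three questions. (1) Which task attains the worst case? (2) Can a few single-threshold critics serve as the features? (3) Does the result survive a second constraint?

### 5.1 One Constraint

**Task.** The *ladder* has $n$ absorbing states and uniform $\mu_0$. At state $x$, the safe action has $(r,c)=(0,0)$. The risky action has $(r,c)=(r_x,1)$, where $r_x=1-(x-1)/n$.

Let $p_x$ be the probability of the risky action. The problem is to maximize $\sum_x r_xp_x$ subject to $\sum_x p_x\le n\epsilon/H$. Its unique solution fills $p_1,p_2,\dots$ in order. At $\epsilon_y=Hy/n$ we get

$$Q_c^*(x,\text{safe}\mid\epsilon_y)=\Gamma\,T_n(x,y).\tag{3}$$

So exact decomposition needs $M\ge n$, and the ladder realizes the lower bounds of Theorems 1 and 2.

**Single-threshold critics are poor features.** At any threshold, $p_y\ne p_{y+1}$ for at most two indices $y$. Given fewer than $(n-1)/2$ behavior thresholds, there is therefore a $y<n$ such that each of their cost critics takes equal values at $(y,\text{safe})$ and $(y+1,\text{safe})$. By (3), every linear combination of these critics has error at least $\Gamma/2$ at $\epsilon_y$.

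### 5.2 Two Constraints

With costs $c_1,c_2$ and thresholds $(\epsilon_1,\epsilon_2)$, monotonicity fails and so does the decomposition.

**Theorem 3 (A fixed second constraint).** *Let $m\ge4$ be a power of two and let $\eta\in(0,1)$. There is a two-constraint CMDP with $2m+2$ states, together with $m-1$ threshold pairs sharing the same $\epsilon_1$, such that each pair has a unique optimal stationary policy and, on these pairs,*

$$e_M^{\mathbb C}(Q_{c_1}^*)\ge(1-\eta)\frac{\gamma\Gamma}{2}\sqrt{1-\frac{M}{m-1}}\qquad\text{for all }M\le m-1.$$

When $M=o(m)$, this matches the baseline $\Gamma/2$ up to the factor $(1-\eta)\gamma-o(1)$.

## 6 Conclusion

With one constraint, an approximate form of (1) holds in every finite CMDP. We found the exact order of its error for polynomially many features, and the exact constant for complex features when $n^{2/3}\ll M\ll n$. With two constraints, the decomposition is a substantive assumption.

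Three limitations remain. For $M=n^{o(1)}$, our bounds differ by a factor of at most order $\min\{k^{3/2},\sqrt\ell\}$, so they do not close the gap between $\log^2 n$ and $\log^3 n$ at constant error. The real constant is determined only within a factor $\sqrt2$. Finally, the results concern representation and do not show how to learn the features from data.

## Appendix

### A Preliminaries

The following facts are immediate from the definition.

- **(F1)** $e_{M+M'}(F+F')\le e_M(F)+e_{M'}(F')$.
- **(F2)** $e_M$ does not increase if the rows are replaced by linear combinations of rows with coefficients of $\ell_1$ norm at most $1$. The same holds for columns. This covers deleting and repeating rows or columns.
- **(F3)** For real $F$, we have $e_M^{\mathbb C}(F)\le e_M^{\mathbb R}(F)\le e_{\lfloor M/2\rfloor}^{\mathbb C}(F)$, by taking real parts.

We use the theorem of Carl and Pajor [12] in its dual form.

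**(CP)** *Let $v_1,\dots,v_K$ lie in the unit ball of a real Hilbert space, and let $u$ range over that ball. For every $m\ge1$, the kernel $(u,j)\mapsto\langle u,v_j\rangle$ satisfies $e_m^{\mathbb R}\le C\sqrt{\ln(1+K/m)/m}$.*

We also use Hilbert's inequality: the matrix with entries $1/(y-x)$ for integers $x\neq y$ and zero diagonal has operator norm at most $\pi$.

### B Proofs for Section 4.1

**Proof of Lemma 1.** For $\lambda\ge0$, let $U_\lambda(s)=\max_\pi\big(V_r^\pi(s)-\lambda V_c^\pi(s)\big)$. Call a stationary policy *$\lambda$-optimal* if it attains this maximum at every state. These are exactly the policies supported on the greedy action sets $\mathcal A_\lambda(s)$.

Each deterministic policy is $\lambda$-optimal on a closed, possibly empty, interval of $\lambda$. These finitely many intervals cover $[0,\infty)$. So there are $0=\lambda_0<\dots<\lambda_J<\lambda_{J+1}=\infty$ and deterministic policies $\pi_j$ that are $\lambda$-optimal for all finite $\lambda\in[\lambda_j,\lambda_{j+1}]$. The policy $\pi_0$ maximizes reward, and $\pi_J$ minimizes cost.

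Fix $j\ge1$. Every $\lambda_j$-optimal policy $\pi$ satisfies

$$V_r^\pi=U_{\lambda_j}+\lambda_jV_c^\pi.\tag{4}$$

For such a policy, $V_r^\pi-\lambda_{j-1}V_c^\pi=U_{\lambda_j}+(\lambda_j-\lambda_{j-1})V_c^\pi$. Since $\pi_{j-1}$ is optimal for both multipliers, it maximizes $V_c$ at every state of the MDP restricted to $\mathcal A_{\lambda_j}$.

In that restricted MDP, run policy iteration from $\pi_j$ to maximize cost, switching one state at a time. It stops at a policy with the same $V_c$ as $\pi_{j-1}$, and by (4) with the same $V_r$.

We make each switch gradually. Suppose it replaces $a$ by $a'$ at $s_0$, with cost advantage $A>0$. Let $\pi^t$ play $a'$ there with probability $t$. Let $h(s)=\mathbb E_s[\gamma^\sigma]$, where $\sigma\ge0$ is the hitting time of $s_0$. This function does not depend on $t$. Put $\beta=\gamma\sum_{s'}\mathcal P(s'|s_0,a)h(s')$, and define $\beta'$ likewise for $a'$. The performance difference identity gives

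$$V_c^{\pi^t}(s)-V_c^{\pi^0}(s)=\frac{tA\,h(s)}{1-(1-t)\beta-t\beta'}.$$

Since $\beta,\beta'\in[0,\gamma]$, this is continuous and nondecreasing in $t$. By (4), so is $V_r^{\pi^t}(s)$.

Concatenate these paths for $j=J,\dots,1$. We obtain a path of policies from $\pi_J$ to $\pi_0$ along which all values are continuous and nondecreasing. Each policy on it is $\lambda$-optimal for some $\lambda\ge0$.

For $\epsilon\ge V_c^{\pi_0}(\mu_0)$, choose $\pi_0$. For any smaller feasible $\epsilon$, choose a policy $\pi$ at the first point of the path where $V_c^\pi(\mu_0)=\epsilon$. It is optimal, because every feasible $\pi'$ satisfies

$$V_r^{\pi'}(\mu_0)\le V_r^\pi(\mu_0)+\lambda\big(V_c^{\pi'}(\mu_0)-\epsilon\big)\le V_r^\pi(\mu_0).\qquad\square$$

**Proof of Proposition 1.** The first inequality follows from (3).

For the second, take the policy of Lemma 1 and fix $f$. Put $h_s(\epsilon)=V_f^*(s\mid\epsilon)/H$ and $\tau=\frac1n\sum_sh_s$. All these functions take values in $[0,1]$. For $\epsilon<\epsilon'$, monotonicity gives

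$$0\le h_s(\epsilon')-h_s(\epsilon)\le n\big(\tau(\epsilon')-\tau(\epsilon)\big).$$

So $h_s=g_s\circ\tau$, with $g_s$ nondecreasing and $n$-Lipschitz on the range of $\tau$. Extend $g_s$ to $[0,1]$ by continuity, linear interpolation and constants. Then

$$Q_f^*(s,a\mid\epsilon)=f(s,a)+\Gamma\sum_{s'}\mathcal P(s'|s,a)\,g_{s'}(\tau(\epsilon)).$$

The first term has rank at most one. Apply (F2) to the second term, and then (F1). $\square$

### C Proofs for Section 4.2

**Proof of Lemma 2.** Let $\phi$ be the indicator of $\{1,\dots,B\}$ in $\mathbb Z_{2B}$. For $0\le x,y<B$,

$$L_B(x,y)=\phi(y-x)=\sum_{-B<\omega\le B}\hat\phi(\omega)\,e^{-\pi\mathrm i\omega x/B}\,e^{\pi\mathrm i\omega y/B}.\tag{5}$$

Here $\hat\phi(0)=1/2$ and the other even coefficients vanish. For odd $\omega$, we have $|\hat\phi(\omega)|=1/(2B|\sin(\pi\omega/2B)|)$. Since $1/\sin u\le1/u+1$ on $(0,\pi/2]$,

$$\sum_\omega|\hat\phi(\omega)|\le\frac32+\frac2\pi\sum_{\substack{1\le\omega\le B\\ \omega\text{ odd}}}\frac1\omega\le\frac32+\frac2\pi\Big(1+\frac{\ln B}2\Big)\le\nu(B).\tag{6}$$

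Put $\rho=\nu(B)/(q-2B)$. Split each nonzero term of (5) into $\lceil|\hat\phi(\omega)|/\rho\rceil$ equal parts. This gives at most $2B+\nu(B)/\rho=q$ terms. After padding with zeros,

$$L_B(x,y)=\sum_{t\in\mathbb F_q}u_t(x)v_t(y),\qquad |u_t(x)v_t(y)|\le\rho\quad\text{for all }t,x,y.$$

Choose distinct polynomials $P_1,\dots,P_N$ over $\mathbb F_q$ of degree at most $d$. Define features indexed by $(t,w)\in\mathbb F_q^2$:

$$\psi(i,x)_{t,w}=u_t(x)\mathbf 1[w=P_i(t)],\qquad z(i',y)_{t,w}=v_t(y)\mathbf 1[w=P_{i'}(t)].$$

Then

$$\psi(i,x)^\top z(i',y)=\sum_{t:\,P_i(t)=P_{i'}(t)}u_t(x)v_t(y).$$

If $i=i'$, this equals $L_B(x,y)$. Otherwise the sum has at most $d$ terms, so its modulus is at most $d\rho$. $\square$

**Proof of Lemma 3.** Put $K=ND$. For a row $g$ of $G_n$, let $g_i$ be its piecewise linear interpolant on the grid of mesh $1/(2^iK)$. Then $g=g_0+\sum_{i\ge0}(g_{i+1}-g_i)$, with uniform convergence.

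*The coarse part.* Consider a grid point $(bD+y)/K$ with $0\le b<N$ and $0\le y<D$. We have

$$g\Big(\frac{bD+y}K\Big)=g\Big(\frac{bD}K\Big)+\sum_{b',x}\delta_{b',x}\,\mathbf 1[b'=b]\,L_D(x,y),$$

where $\delta_{b',x}$ is the increment of $g$ on the cell starting at $(b'D+x)/K$. These increments are nonnegative and sum to at most $1$.

The first term, together with the column $g(1)$, has rank at most $N+1$. Off the grid, $g_0(t)$ is a convex combination of two grid values, with weights independent of $g$. By (F1) and (F2), the kernel $g_0(t)$ has error at most $e_{m'}^{\mathbb C}(I_N\otimes L_D)$ at rank $N+1+m'$.

*The fine part.* The function $g_{i+1}-g_i$ is a combination of $2^iK$ hat functions of height one, whose supports have disjoint interiors. Each coefficient is bounded in absolute value by the increment of $g$ on its cell. These increments sum to at most $1$, and each is at most $n/(2^iK)\le2^{-i}$. So the coefficient vector has Euclidean norm at most $2^{-i/2}$.

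Give level $i$ the rank $m_i=\lfloor m/(2(i+1)^2)\rfloor$, so that $\sum_im_i\le m$. If $m_i\ge1$, then $m_i\ge m/(4(i+1)^2)$. Applying (CP) to the coordinate vectors, and then (F2), bounds the error at this level by

$$C(i+1)^{3/2}\,2^{-i/2}\sqrt{\ln(2+K/m)/m}.$$

If $m_i=0$, then $m<2(i+1)^2$, and the zero approximation satisfies the same bound. Summing over $i$ completes the proof. $\square$

### D Proofs for Section 4.3

By (2) and (F3), it suffices for Theorems 1 and 2 to bound $e^{\mathbb C}_{M-1}(G_n)$ from above and $e_M^{\mathbb C}(T_n)$ from below. The real upper bounds follow by replacing $M$ with $\lfloor M/2\rfloor$.

**Upper bound in Theorem 1.** The error is always at most $1$, while $\ell\ge\ln2$ and $k\ge1$. So we may assume that $M$ exceeds a large absolute constant.

Apply Lemma 3 with $N=m=m'=\lfloor M/4\rfloor$ and $D=\lceil n/N\rceil$. Then $2\le D\le n$, $ND\le2n$ and $\ln D\le C\ell$. We obtain

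$$e_{M-1}^{\mathbb C}(G_n)\le e_N^{\mathbb C}(I_N\otimes L_D)+C\sqrt{\ell/M}.\tag{7}$$

By (5) and (6), $L_D/\nu(D)$ is a matrix of inner products between vectors in the unit ball of a real Hilbert space. Using orthogonal copies of that space, so is $(I_N\otimes L_D)/\nu(D)$. Hence (CP) bounds (7) by $C\ell^{3/2}/\sqrt M$.

It remains to prove the bound $Ck^{3/2}\ell/\sqrt M$ when it is the smaller one, that is, when $k^3\le\ell$. Since $\ell\le k\ln M$, we then have $k\le\sqrt{\ln M}$. Put

$$J=\lceil4k\rceil,\qquad B=\lceil D^{1/J}\rceil,\qquad d=\lceil3k\rceil.$$

By Bertrand's postulate, choose a prime $q$ with $\frac12\sqrt{N/J}\le q\le\sqrt{N/J}$. As $D\le M^k$, we have $2\le B\le M^{1/4}+1$. For large $M$, it follows that $q\ge M^{1/3}\ge4B$, and hence $q^{d+1}\ge2n$.

Write $x,y<D$ with $J$ digits in base $B$, most significant first. Then

$$\mathbf 1[i=i']\,\mathbf 1[x<y]=\sum_{j=1}^J\mathbf 1\big[(i,x_{<j})=(i',y_{<j})\big]\,\mathbf 1[x_j<y_j].$$

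For each $j$, at most $ND\le2n$ labels $(i,x_{<j})$ occur. Each summand therefore arises from $I_{2n}\otimes L_B$ by deleting and repeating rows and columns. Since $Jq^2\le N$, Lemma 2 gives

$$e_N^{\mathbb C}(I_N\otimes L_D)\le\frac{2Jd\,\nu(B)}q\le\frac{Ck^{5/2}\nu(B)}{\sqrt M}.$$

Finally, $\nu(B)\le C(1+\ell/k)\le C\ell/k$, because $k\le k^3\le\ell$. Substituting into (7) gives the claim. $\square$

**Upper bound in Theorem 2.** Fix $\eta\in(0,1/4)$. Take $N=m=\lfloor\eta M\rfloor$ and $D=\lceil n/N\rceil$. Take $m'=q^2$, where $q$ is the largest prime with $q^2\le(1-3\eta)M$. By the prime number theorem, $q\sim\sqrt{(1-3\eta)M}$.

Eventually $N\le q^2$ and $N+1+m+m'\le M-1$. The hypotheses give $D=o(q)$, $\ln D=\ell+O_\eta(1)$ and $\ell\to\infty$. Lemma 3, and Lemma 2 with $d=1$, yield

$$e_{M-1}^{\mathbb C}(G_n)\le\frac{\nu(D)}{q-2D}+O_\eta\big(\sqrt{\ell/M}\big)=\frac{(1+o(1))\,\ell}{\pi\sqrt{(1-3\eta)M}}.$$

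Now let $\eta\to0$. $\square$

**Lower bounds in Theorems 1 and 2.** Let $A$ be a complex matrix of rank at most $M$ that is entrywise within $\delta$ of $T_n$. We may assume $\delta\le1/4$.

Take integers $N,B$ with $NB\le n$, and restrict both matrices to their leading $NB\times NB$ parts. Write $T_{NB}=I_N\otimes T_B+R$. The matrix $R$ is constant on blocks, so it has rank at most $N$. Thus

$$X:=A-R=I_N\otimes T_B+E$$

has rank at most $M+N$, and all entries of $E$ have modulus at most $\delta$. In particular, $\|X\|_F\le NB(N^{-1/2}+\delta)$.

Let $W$ be block diagonal, with entries $1/(y-x)$ for $x\ne y$ in the same block and zeros elsewhere. Then $\|W\|_{\rm op}\le\pi$. Put

$$S=\sum_{j=1}^{B-1}\frac{B-j}{j}\ge B(\ln B-1).$$

The entrywise pairing of $I_N\otimes T_B$ with $W$ equals $NS$, and $\sum_{x,y}|W(x,y)|=2NS$. Bounding the trace norm of $X$ by $\sqrt{\operatorname{rank}X}\,\|X\|_F$, we get

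$$(1-2\delta)NS\le|\langle X,W\rangle|\le\pi\sqrt{M+N}\,\|X\|_F.$$

Therefore

$$(1-2\delta)(\ln B-1)\le\pi\sqrt{M+N}\,\big(\delta+N^{-1/2}\big).\tag{8}$$

We use $B=\lfloor n/M\rfloor$, so that $\ln B\ge\ell-1$.

For Theorem 1, take $N=M$. If $\ell\ge22$, then (8) gives

$$\pi\sqrt{2M}\,\delta\ge(\ell-2)/2-\pi\sqrt2\ge\ell/4.$$

If $\ell<22$, restrict instead to $T_{2M}$ and subtract from each row the next one, keeping the last row. This gives a matrix of rank at most $M$ that is entrywise within $2\delta$ of $I_{2M}$. Its Frobenius distance from $I_{2M}$ is at least $\sqrt M$. Hence $\delta\ge1/(4\sqrt M)\ge c_0\ell/\sqrt M$.

For Theorem 2, we may assume $\delta\le\ell/\sqrt M=o(1)$. Take $N=\lceil M/\ell\rceil=o(M)$. Then $\sqrt{(M+N)/N}\le\sqrt{\ell+1}=o(\ell)$, and (8) gives $\pi\sqrt M\,\delta\ge(1-o(1))\ell$. $\square$

**Proof of Proposition 2.** Adding the optimality inequalities for two multipliers shows that $V_c^{\pi_\lambda}(s)$ is nonincreasing in $\lambda$.

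The optimal regularized action value $Q_\lambda$ is a maximum of affine functions of $\lambda$ with slopes in $[-H,0]$. It is therefore $H$-Lipschitz. Since $\pi_\lambda\propto\pi_{\rm ref}\,e^{Q_\lambda/\alpha}$,

$$\|\pi_\lambda(\cdot|s)-\pi_{\lambda'}(\cdot|s)\|_1\le2H|\lambda-\lambda'|/\alpha.$$

The performance difference identity then gives $|V_c^{\pi_\lambda}(s)-V_c^{\pi_{\lambda'}}(s)|\le H^3|\lambda-\lambda'|/\alpha$. So $t\mapsto V_c^{\pi_{1-t}}(s)/H$ is a row of $G_n$ with $n=\lceil H^2/\alpha\rceil$.

As in Proposition 1, the error is at most $\Gamma e_{M-1}^{\mathbb R}(G_n)$. For small $\alpha$, we have $M\le n/2$, $k\le2/\theta$ and $\ell\le2\ln(1/\alpha)$. Theorem 1 gives the upper bound.

For the lower bound, take the ladder with $n=\lfloor\alpha^{\theta/2-1}\rfloor$ states and a uniform reference policy. At $\lambda_y=1-(y-\frac12)/n$,

$$Q_c^{\pi_{\lambda_y}}(x,\text{safe})=\Gamma\Big(1+e^{-(y-x+1/2)/(n\alpha)}\Big)^{-1}.$$

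This differs from $\Gamma T_n(x,y)$ by at most $\Gamma\exp(-\alpha^{-\theta/2}/2)=o(\Gamma/\sqrt M)$. Moreover, $\ell\ge\frac\theta2\ln(1/\alpha)-1$ and $\ell/\sqrt M\to0$. The lower bound for $e_M(T_n)$ finishes the proof. $\square$

### E Proof of Theorem 3

Let $Z$ be an $m\times m$ Hadamard matrix whose first column is all ones. For $1\le i,j\le m$, put

$$\lambda_j=\frac{j-1/2}{m},\qquad \Phi_{ij}=\Big(\frac im-\lambda_j\Big)_+.$$

The matrix $\Phi$ is triangular with positive diagonal, so we can set $Y=Z\Phi^{-1}$. Write $Y=Y^+-Y^-$ for its entrywise positive and negative parts. Choose $\xi>0$ with $\xi\sum_i|Y_{xi}|\le\eta$ for all $x$.

The states are $o$, $b$, $g_1,\dots,g_m$ and $s_1,\dots,s_m$, and $\mu_0$ is uniform. Signals are listed as $(r,c_1,c_2)$.

- The states $o$ and $b$ are absorbing with one action each. Their signals are $(0,0,0)$ and $(1,1,0)$, respectively.
- Each $g_i$ is absorbing with two actions, whose signals are $(0,0,0)$ and $(i/m,0,1)$.
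- Each $s_x$ has three actions:
  - *Wait* stays at $s_x$ and has signals $(0,1,0)$.
  - *Left* has zero signals. It moves to $g_i$ with probability $\xi Y^-_{xi}$, and otherwise to $o$.
  - *Right* has zero signals. It moves to $b$ with probability $1-\eta$, to $g_i$ with probability $\xi Y^+_{xi}$, and otherwise to $o$.

Consider the Lagrangian reward $r-c_1-\lambda_jc_2$. The states $o$ and $b$ have value $0$. The state $g_i$ has value $H\Phi_{ij}$ and a unique best action. At $s_x$ the optimal value is nonnegative, so waiting is strictly suboptimal. The value of *right* minus that of *left* is

$$\Gamma\xi(Y\Phi)_{xj}=\Gamma\xi Z_{xj}\ne0.$$

So the Lagrangian has a unique optimal stationary policy $\pi_j$, which goes right exactly when $Z_{xj}=1$.

Use the costs $\big(V_{c_1}^{\pi_j}(\mu_0),V_{c_2}^{\pi_j}(\mu_0)\big)$ as the $j$-th threshold pair. Any feasible stationary policy with at least the reward of $\pi_j$ has at least its Lagrangian value. Since $\mu_0$ has full support, that policy is Lagrangian-optimal at every state, and so equals $\pi_j$. Thus $\pi_j$ is the unique constrained optimum.

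We have $V_{c_1}^{\pi_j}(s_x)=(1-\eta)\Gamma(1+Z_{xj})/2$, and $V_{c_1}^{\pi_j}$ does not depend on $j$ at the other states. The columns $j=2,\dots,m$ of $Z$ sum to zero, so these $m-1$ pairs share the same $\epsilon_1$. With $\kappa=(1-\eta)\gamma\Gamma/2$,

$$Q_{c_1}^{\pi_j}(s_x,\text{wait})=1+\kappa+\kappa Z_{xj}.$$

Suppose this $m\times(m-1)$ matrix has an approximation of rank at most $M$ with entrywise error $\delta$. Project all columns onto the orthogonal complement of the all-ones vector. This increases neither the rank nor the Frobenius error. The projected target has $m-1$ singular values equal to $\kappa\sqrt m$. The Eckart–Young theorem gives

$$\kappa^2m(m-1-M)\le\delta^2m(m-1),$$

which is the stated bound. $\square$
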